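# The Critical Rate for Semiparametric Inference with Penalized Regression under Misspecified Smoothness

Claude

*Autonomous unpublished manuscript*

**Abstract:** When a regression function is rougher than the penalty assumes, the mean squared error of penalized regression can miss the rate $n^{-1/2}$ that is usually required for root-$n$ inference on a downstream parameter. We show that for convex penalties a slower rate is enough. Consider any seminorm penalty that satisfies standard upper and lower complexity conditions with entropy exponent $\alpha<2$. Suppose it estimates the two nuisance regressions of a partially linear model with mean squared error $O_p(n^{-r})$, for some $r>2/(6-\alpha)$. Then an estimator built from the same penalty, with no tuning and no sample splitting, is root-$n$ consistent and asymptotically normal. Nothing else is assumed about the nuisance functions. The exponent $2/(6-\alpha)$ cannot be lowered for any $\alpha$, and it is sharp for total-variation penalties of every order $k\ge2$, where it equals $2k/(6k-1)$. The proof rests on a converse to the representative-sequence bound of Simon and Shojaie. This converse also shows that the known rates for misspecified total-variation penalties are sharp, and that no seminorm of the same complexity improves on them.

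*Key words and phrases:* Maxiset, metric entropy, misspecification, partially linear model, penalized regression, total variation.

## 1. Introduction

Let $(x_i,y_i)$, $i=1,\dots,n$, be independent and identically distributed, with

$$y_i=f^*(x_i)+\epsilon_i,\qquad \mathrm E[\epsilon_i\mid x_i]=0. \tag{1.1}$$

Given a seminorm $P$ that measures roughness on a linear space $\mathcal F$, penalized regression estimates $f^*$ by

$$\hat f\in\operatorname*{argmin}_{f\in\mathcal F}\ \tfrac12\|y-f\|_n^2+\lambda P(f), \tag{1.2}$$

where $\|\cdot\|_n$ is the empirical norm. If the unit ball of $P$ has metric entropy of order $\delta^{-\alpha}$ and $f^*\in\mathcal F$, the mean squared error (MSE) is $O_p(n^{-2/(2+\alpha)})$ for a suitable $\lambda$ (van de Geer (2000)).

Simon and Shojaie (2021) studied the misspecified case $f^*\notin\mathcal F$. They bounded the MSE using a sequence of representatives in $\mathcal F$ that approach $f^*$ while their penalties grow. For the $k$th-order total-variation penalty $P_k$ and a function of bounded variation, they obtained the rate $n^{-2k/(4k-1)}$. They stressed that this is faster than $n^{-1/2}$, the rate that semiparametric theory asks of nuisance estimates. The standard example is the partially linear model

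$$y_i=\beta t_i+g^*(x_i)+\epsilon_i,\qquad t_i=f^*(x_i)+v_i, \tag{1.3}$$

with $\mathrm E[\epsilon_i\mid x_i,t_i]=0$ and $\mathrm E[v_i\mid x_i]=0$. If the regressions of $y$ and $t$ on $x$ both have MSE $o_p(n^{-1/2})$, then regressing one cross-fitted residual on the other gives an asymptotically normal estimate of $\beta$ (Robinson (1988); Chernozhukov et al. (2018)).

This leaves two questions. Does the representative bound give the true rate? And is root-$n$ inference lost when misspecification makes that rate slower than $n^{-1/2}$? We answer both for general seminorms.

We first show that a penalty attains a misspecified rate only if the corresponding representatives exist, however $\lambda$ is chosen (Theorem 1). Thus a rate of convergence forces structure on the regression function. We then use this structure to show that, in model (1.3), the critical MSE is

$$n^{-2/(6-\alpha)}. \tag{1.4}$$

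This is slower than $n^{-1/2}$ for every $\alpha<2$. Any polynomially faster rate gives root-$n$ inference (Theorem 2 and Corollary 2). For every $\alpha$ there is a penalty for which no polynomially slower rate does, whatever estimator of $\beta$ is used (Theorem 3).

Converse theorems of the first kind are known as maxiset results. They are available for thresholding and model selection (Kerkyacharian and Picard (2002); Autin et al. (2010)). For exact data or deterministic noise, Miller (2021) and Miller and Hohage (2021) characterized rates of variational regularization by interpolation spaces. Miller and Hohage (2022) gave upper bounds for oversmoothing penalties in white noise. Bannick and Simon (2023) proved the improved upper bound that Simon and Shojaie had conjectured for total variation. Theorem 1 treats a general penalty, with random design, random noise and oracle tuning.

On the second question, the requirement $n^{-1/2}$ cannot be relaxed if one is given only nuisance estimates and their error bounds, unless the treatment noise has special structure (Balakrishnan, Kennedy and Wasserman (2023); Jin, Mackey and Syrgkanis (2025)). It can be relaxed for Hölder classes, using linear smoothers or higher-order influence functions (Donald and Newey (1994); Robins et al. (2009); Newey and Robins (2018)). Hirshberg and Wager (2021) allow a general convex class, but need one nuisance function to lie in a Donsker class.

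Closest to our construction is that of Cai and Low (2005) for quadratic functionals in a sequence model. They treat many leading coordinates without shrinkage and threshold the rest, and their threshold for Besov bodies corresponds to ours for $P_k$. A general penalty comes with no coordinates, so we replace them with a subspace supplied by convex geometry. To our knowledge, no earlier result gives root-$n$ inference for a general penalized learner, under general noise, when both nuisance regressions converge more slowly than $n^{-1/2}$.

## 2. Framework

Let $Q$ be the distribution of $x_i$ on an arbitrary space $\mathcal X$. We write $\|\cdot\|$ for the norm of $L_2(Q)$ and $\langle\cdot,\cdot\rangle_n$ for the empirical inner product. All regression functions and all elements of $\mathcal F$ lie in $L_2(Q)$. Throughout, $A$ is a fixed constant, and $C$ and $c$ are positive constants that do not depend on $n$. We assume that minima are attained and that the resulting estimators are measurable.

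We call the errors in a regression *regular* if, conditionally on $x_i$, they have mean zero, have variance at least $1/A$, and satisfy $\mathrm E[\exp(\epsilon_i^2/A)\mid x_i]\le2$. They may be discrete, skewed and heteroscedastic.

We assume that the null space $\mathcal N=\{f:P(f)=0\}$ is finite dimensional. Fix a complement $\mathcal F^0$ of $\mathcal N$ in $\mathcal F$, and let $B=\{f\in\mathcal F^0:P(f)\le1\}$. Let $H$ denote the logarithm of the covering number. For $\alpha\in(0,2)$, we use two conditions.

**(C1)** $H(\delta,B,\|\cdot\|_n)\le A\delta^{-\alpha}$ for all $\delta>0$, all $n$ and all designs.

**(C2)** For each integer $D\ge1$ there are $\phi_1,\dots,\phi_D\in\mathcal F$, orthonormal in $L_2(Q)$, such that $\sum_j\phi_j^2\le AD$ and
$$P\Big(D^{-1/2}\sum_j\omega_j\phi_j\Big)\le AD^{1/\alpha}\quad\text{for all }\omega\in\{-1,1\}^D.$$

Condition (C1) is the entropy condition of Simon and Shojaie (2021). Condition (C2) supplies the hypercube normally used to show that its exponent is sharp.

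For uniform $Q$ on $[0,1]$, both conditions hold with $\alpha=1/k$ for $P_k(f)$, the total variation of $f^{(k-1)}$. For any $\alpha\in(0,2)$, they also hold for the weighted lasso penalty

$$P\Big(\sum_{j\ge0}c_j\chi_j\Big)=\sum_{j\ge1}j^{1/\alpha-1/2}|c_j|, \tag{2.1}$$

where $\chi_0,\chi_1,\dots$ are the Walsh functions in Paley order. These claims are checked in Section S.3.

To measure how well a function can be represented in $\mathcal F$, for $0<\theta<1$ define

$$|f|_\theta=\sup_{u>0}\ u^{-\theta}\inf_{g\in\mathcal F}\{\|f-g\|+uP(g)\},\qquad \mathcal A_\theta=\{f:|f|_\theta<\infty\}.$$

This is a real interpolation space, and $|\cdot|_\theta$ is a seminorm on it. For every $u>0$, a function $f\in\mathcal A_\theta$ has a *representative* $f_u\in\mathcal F$ with

$$\|f-f_u\|\le Cu^\theta,\qquad P(f_u)\le Cu^{\theta-1}. \tag{2.2}$$

Our argument has two parts.

i) If penalized regression converges at a given rate, then $f^*$ lies in the corresponding $\mathcal A_\theta$.

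ii) Because $B$ is convex, its ability to fit noise is concentrated in a subspace of dimension $o(n)$. Adjusting for that subspace has no first-order cost in the estimation of $\beta$. Once it is removed, $\lambda$ can be much smaller than in (1.2), and the bias falls accordingly.

### 2.1. Illustrative example

Let $Q$ have a bounded density on the unit disc. Let $\mathcal F$ consist of the functions $\int(a^\top x+b)_+\,d\mu(a,b)$, where $\mu$ is a signed measure on the unit sphere of $\mathbb R^3$. Let $P$ be the smallest total mass of such a measure. Then (1.2) fits a wide two-layer ReLU network with weight decay.

Elements of $B$ can be uniformly approximated by $N$ units with error $O(N^{-5/4})$; see Yang and Zhou (2024, Section 2). Discretizing the units gives (C1) for every $\alpha>4/5$.

Suppose $f^*$ and $g^*$ in (1.3) are linear combinations of indicators of half-planes, so that the penalty is misspecified. Replace each jump with a ramp of width $h$, which is the soft indicator of Simon and Shojaie (2021). This gives error $O(h^{1/2})$ and penalty $O(1/h)$, so $f^*,g^*\in\mathcal A_{1/3}$.

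Up to an arbitrarily small loss in the exponents, the representative bound on the MSE is $n^{-5/11}$. This is too slow for the usual theory. The estimator of Section 4 has a bias term of order $n^{-5/8}$, and is asymptotically normal.

### 2.2. A converse to the representative bound

We say that $P$ *attains rate $r$ at $f^*$* if, for some sequence of tuning parameters $\lambda\ge0$,

$$\|\hat f-f^*\|_n^2+\|\hat f-f^*\|^2=O_p(n^{-r}).$$

The tuning parameters may depend on the data and on $f^*$. The definition therefore covers cross-validation and oracle tuning. It also covers the penalty $\lambda P^2$, whose solutions solve (1.2) for another value of $\lambda$.

**Theorem 1.** *Consider model (1.1) with regular errors, and suppose (C1) holds. Let $0<\theta<1$ and $r=2\theta/(2\theta+\alpha)$.*

*(a) If $f^*\in\mathcal A_\theta$, then a deterministic choice of $\lambda$ gives $\|\hat f-f^*\|_n^2=O_p(n^{-r})$. If also, with probability tending to one,*

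$$\|f\|\le C\{\|f\|_n+n^{-(1-r)/\alpha}P(f)\}\quad\text{for all }f\in\mathcal F, \tag{2.3}$$

*then $P$ attains rate $r$ at $f^*$. Both statements are uniform over bounded values of $|f^*|_\theta$.*

*(b) Conversely, if (C2) holds and $P$ attains rate $r$ at $f^*$, then $f^*\in\mathcal A_\theta$.*

As $\theta$ varies, $r$ covers every exponent below the well-specified value $2/(2+\alpha)$. Part (a) is the bound of Simon and Shojaie, and part (b) is its converse. Inequality (2.3) holds for $P_k$ when $r>1/(2k)$, and for (2.1) when $r>0$. In these cases, $\mathcal A_\theta$ is exactly the set on which rate $r$ is attained.

The main idea of (b) is that an accurate fit cannot have a small $\lambda$, because it would then absorb noise. Bellec (2018) calls this the noise barrier. A large $\lambda$ in turn keeps $P(\hat f)$ close to the penalty of any nearby function. We compare accurate fits at successive sample sizes, as in Bernstein's proof of the inverse theorem of approximation theory. The details are in Section S.2.

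## 3. Rates for Bounded Total-Variation Classes

Let $Q$ be uniform on $[0,1]$, and let $\mathcal F_{l+1}=\{f:P_{l+1}(f)<\infty\}$ for an integer $l\ge0$.

**Corollary 1.** *Suppose the errors are regular. Let $P$ be any seminorm that satisfies (C1) and (C2) with $\alpha<1/(l+1)$. If $P$ attains rate $r$ at every $f^*\in\mathcal F_{l+1}$, then*

$$r\le\frac{4l+2}{4l+4-\alpha}. \tag{3.1}$$

*For $\alpha=1/k$ with an integer $k>l+1$, the penalty $P_k$ attains this bound.*

For $l=0$, the bound is the exponent $2k/(4k-1)$ of Simon and Shojaie (2021). For $l\ge1$, it is the exponent in their conjecture and in the upper bound of Bannick and Simon (2023). For example, it equals $18/23$ when $k=3$ and $l=1$.

These exponents are therefore sharp, and no other seminorm of the same complexity does better. As $\alpha\to0$, the bound tends to $(2l+1)/(2l+2)$, the exponent for linear smoothers. The proof is in Section S.4.

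## 4. Rates for the Partially Linear Model

We now turn to model (1.3). We assume throughout that the errors $v_i$ are regular and that $\mathrm E[\epsilon_i^2\mid x_i,t_i]\le A$.

### 4.1. Choice of the subspace and of λ

For a subset $T$ of a Hilbert space with isonormal Gaussian process $\xi$, let $w(T)=\mathrm E\sup_{f\in T}\xi(f)$ be its Gaussian width. We use the following known result.

**Lemma 1** (Pisier (1989), Theorem 9.1; see also Li and Linde (1999), Lemma 2.1). *Let $T$ be a symmetric convex subset of a Hilbert space, with $H(\delta,T)\le A\delta^{-\alpha}$ for all $\delta>0$ and some $\alpha<2$. For each $m\ge2$, there is an orthogonal projection $M$ with $\dim\ker M\le m$ and*
$$w(MT)\le Cm^{1/2-1/\alpha}\log m,$$
*where $C$ depends only on $A$ and $\alpha$.*

The cited result bounds the smallest such width by $C\sum_{j\ge cm}j^{-1/2}(1+\log j)e_j$. Here $e_j$ is the smallest radius at which $2^{j-1}$ balls cover $T$. In our case, $e_j\le Cj^{-1/\alpha}$.

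Identify functions with their values at the design points, and work in $\mathbb R^n$ with inner product $\langle\cdot,\cdot\rangle_n$. Set $m=\lceil n/\log n\rceil$. The estimator has three steps.

1. Minimize $w(SB)$ over symmetric matrices $S$ with $0\preceq S\preceq I$ and $\operatorname{tr}(I-S)\le m$. This is a convex problem that involves only $P$ and the design.
2. Let $M$ be the orthogonal projection whose kernel is spanned by $\mathcal N$ and the eigenvectors of $S$ with eigenvalue below $1/2$. Set $\lambda=(n^{-1}\log n)^{1/2}\,w(MB)$.
3. Compute

$$\tilde f\in\operatorname*{argmin}_{f\in\mathcal F}\ \tfrac12\|M(t-f)\|_n^2+\lambda P(f),\qquad z=M(t-\tilde f),\qquad \hat\beta=\frac{\langle z,y\rangle_n}{\langle z,t\rangle_n}. \tag{4.1}$$

Step 3 is a penalized regression of $t$ on $x$ in which $\ker M$ is left unpenalized. The use of a penalized residual as an instrument follows Zhang and Zhang (2014) and Armstrong, Kolesár and Kwon (2020). The procedure does not use $\alpha$ or the smoothness of either nuisance function.

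### 4.2. Root-n inference

Let $\lambda_n=n^{-1/\alpha}(\log n)^{1+1/\alpha}$.

**Theorem 2.** *Suppose (C1) holds, $f^*\in\mathcal A_{\theta_1}$ and $g^*\in\mathcal A_{\theta_2}$. Then*

$$\hat\beta-\beta=\frac{\langle v,\epsilon\rangle_n}{\mathrm Ev_1^2}+O_p\Big(\lambda_n^{(\theta_1+\theta_2)/(1+\theta_1)}\Big)+o_p(n^{-1/2}), \tag{4.2}$$

*uniformly over bounded values of $\|f^*\|$, $|f^*|_{\theta_1}$ and $|g^*|_{\theta_2}$. In particular, if*

$$2(\theta_1+\theta_2)>\alpha(1+\theta_1), \tag{4.3}$$

*then $\sqrt n(\hat\beta-\beta)$ converges in distribution to $N\big(0,\mathrm E[v_1^2\epsilon_1^2]/(\mathrm Ev_1^2)^2\big)$.*

This is the limit of Robinson's estimator with known nuisance functions. When $\theta_1=\theta_2=\theta$, condition (4.3) reads $\theta>\alpha/(4-\alpha)$. Theorem 1 turns this into a statement about rates alone.

**Corollary 2.** *Suppose (C1) and (C2) hold, and the regressions of $t$ and $y$ on $x$ have regular errors. If $P$ attains a rate*
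$$r>\frac{2}{6-\alpha}$$
*in both regressions, then $\hat\beta$ has the normal limit of Theorem 2.*

To see this, decrease $r$ if necessary so that $2/(6-\alpha)<r<2/(2+\alpha)$. Then $r=2\theta/(2\theta+\alpha)$ for some $\theta\in(\alpha/(4-\alpha),1)$. By Theorem 1(b), both $f^*$ and $\beta f^*+g^*$ lie in the linear space $\mathcal A_\theta$. Hence $g^*$ does too, and Theorem 2 applies.

When the treatment noise is Gaussian, the projection can be omitted and undersmoothing is enough.

**Proposition 1.** *If $v_i$ is Gaussian given $x_i$, then Theorem 2 also holds for the estimator (4.1) with $M=I$ and $\lambda=\lambda_n$.*

Theorem 2 and Proposition 1 are proved in Section S.5.

### 4.3. Lower bounds

Let $Q$ be uniform on $[0,1]$. Let $\mathcal M$ be the set of distributions in model (1.3) for which

- $t,y\in\{-1,1\}$;
- $|\beta|$, $\sup|f^*|$ and $\sup|g^*|$ are at most $1/4$;
- $|f^*|_{\theta_1}\le1$ and $|g^*|_{\theta_2}\le1$.

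**Theorem 3.** *Suppose that either*

*(a) $P=P_k$, $\alpha=1/k$, $\theta_1\le\theta_2$ and $2(\theta_1+\theta_2)<\alpha(1+\theta_1)$; or*

*(b) $P$ is given by (2.1), with any $\alpha\in(0,2)$, and $\theta_1=\theta_2<\alpha/(4-\alpha)$.*

*Then there is an $\eta>0$ such that*
$$\liminf_{n\to\infty}\ \inf_{\tilde\beta}\ \sup_{\mathcal M}\ \Pr\big(|\tilde\beta-\beta|\ge n^{-1/2+\eta}\big)\ge\tfrac12,$$
*where the infimum is over all estimators.*

Take $\theta_1=\theta_2$ just below $\alpha/(4-\alpha)$, and let $P$ be (2.1) or $P_k$ with $k\ge2$. By Theorem 1(a), both regressions attain a rate just below $2/(6-\alpha)$, uniformly on $\mathcal M$. Yet no estimator is uniformly root-$n$ consistent on $\mathcal M$. In this sense, the exponent in Corollary 2 is sharp.

Part (a) uses a sparse version of the mixtures of Robins et al. (2009). Part (b) uses the second-moment method for sparse priors, as in Cai and Low (2005). The proofs are in Section S.6.

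### 4.4. A comparison of rates

The usual theory requires $\theta>\alpha/2$. Adjusting for $\ker M$ alone, as a series estimator would, gives a bias bound of $n^{-\theta(2/\alpha-1)}$ up to logarithms, and so requires $\theta>\alpha/(4-2\alpha)$. Our requirement $\theta>\alpha/(4-\alpha)$ is weaker than both, for every $\alpha$.

The critical MSE is $n^{-4/11}$ for $P_2$ and $n^{-6/17}$ for $P_3$. As $\alpha\to0$, the rate (1.4) tends to $n^{-1/3}$. This is the regression rate at Hölder smoothness $d/4$ in dimension $d$, which is the threshold of Robins et al. (2009). As $\alpha\to2$, it tends to $n^{-1/2}$, the threshold in sparse linear models (Cai and Guo (2017)). These two known thresholds are the endpoints of (1.4).

## 5. Discussion

We have shown that representative sequences determine the polynomial rates of a misspecified penalty. A rate assumption on a convex penalized learner therefore says more than the same assumption on an arbitrary learner. In the partially linear model, this lowers the exponent needed for root-$n$ inference from $1/2$ to $2/(6-\alpha)$.

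The results have limits. The threshold is the best that can be stated in terms of $\alpha$, but particular penalties can allow more. For example, series estimators reach the exponent $1/3$ on the classes associated with Hilbertian Sobolev penalties. We have proved that (4.3) is sharp only when $\theta_1\le\theta_2$, and we have not treated the boundary case. We have also not studied the numerical cost of computing $S$.

Finally, the proof of Theorem 2 uses the constant effect in (1.3). We do not know whether (1.4) is also the critical rate for the average treatment effect.

## Supplementary Material

### S.1. Two bounds on the noise

**Lemma S.1.** *For regular errors, there are constants $C_0,c_0>0$ with the following properties.*

*(a) Under (C1), for any $D\ge1$, with probability at least $1-2e^{-D}$,*
$$|\langle\epsilon,h\rangle_n|\le C_0(D/n)^{1/2}\{\|h\|_n+D^{-1/\alpha}P(h)\}\quad\text{for all }h\in\mathcal F.$$

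*(b) Under (C2), let $D=D(n)$ be integers with $D\log(2D)=o(n)$. For large $n$, with probability at least $c_0$, there is a $\phi\in\mathcal F$ with*
$$\|\phi\|_n\le2,\qquad P(\phi)\le AD^{1/\alpha},\qquad\langle\epsilon,\phi\rangle_n\ge c_0(D/n)^{1/2}.$$

*Proof.* (a) Condition on the design. By homogeneity, it suffices to bound the supremum over $T=\{h:\|h\|_n\le1,\ P(h)\le D^{1/\alpha}\}$.

Let $\Pi$ be the empirical projection onto $\mathcal N$. For $h\in T$, the vector $\Pi h$ lies in a unit ball of fixed dimension, and $(I-\Pi)h\in D^{1/\alpha}(I-\Pi)B$. Hence $H(\delta,T,\|\cdot\|_n)\le CD\delta^{-\alpha}$.

The process $\sqrt n\langle\epsilon,h\rangle_n$ has sub-Gaussian increments in $\|\cdot\|_n$. Since $\alpha<2$, Dudley's inequality (Vershynin (2018), Theorem 8.1.6) bounds its supremum on $T$ by $C\sqrt D$ with the stated probability.

(b) Let $Z_j=\sqrt n\langle\epsilon,\phi_j\rangle_n$. Then $\mathrm EZ_j^2\ge1/A$. Also $\mathrm EZ_j^4\le C(1+D/n)$, because $\phi_j^2\le AD$. Hölder's inequality gives $\mathrm E|Z_j|\ge c$.

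Thus $\bar Z=D^{-1}\sum_j|Z_j|$ has $\mathrm E\bar Z\ge c$ and $\mathrm E\bar Z^2\le C$. By the Paley–Zygmund inequality, $\Pr(\bar Z\ge c_0)\ge2c_0$ for some $c_0>0$.

Take $\phi=D^{-1/2}\sum_j\omega_j\phi_j$, where $\omega_j$ is the sign of $Z_j$. Then $\langle\epsilon,\phi\rangle_n=(D/n)^{1/2}\bar Z$, and (C2) bounds $P(\phi)$. By the matrix Chernoff bound (Tropp (2012)), the empirical Gram matrix of the $\phi_j$ has norm at most $4$, except with probability $D\exp(-cn/D)\to0$. This gives $\|\phi\|_n\le2$. ∎

### S.2. Proof of Theorem 1

The optimality condition for (1.2) is

$$\langle y-\hat f,g-\hat f\rangle_n\le\lambda\{P(g)-P(\hat f)\}\quad\text{for all }g\in\mathcal F. \tag{S.1}$$

Taking $g=\hat f\pm h$ gives

$$|\langle y-\hat f,h\rangle_n|\le\lambda P(h)\quad\text{for all }h\in\mathcal F. \tag{S.2}$$

Set $\delta_n=n^{-r/2}$, $D_n=n\delta_n^2$ and $u_n=D_n^{-1/\alpha}$. Then $u_n=n^{-1/(2\theta+\alpha)}$ and $u_n^\theta=\delta_n$.

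**Part (a).** Take $\lambda=2C_0\delta_nu_n$, and let $g$ be the representative of $f^*$ at $u_n$. Put $d=\|\hat f-f^*\|_n$ and $d_0=\|g-f^*\|_n$. Then $\lambda P(g)\le C\delta_n^2$, and $d_0=O_p(\delta_n)$ by Markov's inequality.

Combining (S.1) with Lemma S.1(a) at $D=D_n$ gives, with probability tending to one,
$$d^2+\tfrac12\lambda P(\hat f)\le dd_0+C_0\delta_n(d+d_0)+\tfrac32\lambda P(g).$$
Hence $d=O_p(\delta_n)$ and $u_nP(\hat f)=O_p(\delta_n)$. Applying (2.3) to $\hat f-g$ gives $\|\hat f-f^*\|=O_p(\delta_n)$.

**Part (b).** Choose $L$ so that, for large $n$, the event
$$\|\hat f-f^*\|_n\le L\delta_n,\qquad\|\hat f-f^*\|\le L\delta_n$$
has probability at least $1-c_0/4$. We work on this event.

*Step 1: a lower bound on $\lambda$.* Let $K_1=(2L+1)^2/c_0^2$. On the event of Lemma S.1(b) with $D=\lceil K_1D_n\rceil$, inequality (S.2) gives
$$\lambda AD^{1/\alpha}\ge\langle\epsilon,\phi\rangle_n-\|\hat f-f^*\|_n\|\phi\|_n\ge\delta_n.$$
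Thus $\lambda\ge c_1\delta_nu_n$ for a constant $c_1>0$.

*Step 2: an upper bound on $P(\hat f)$.* Since $\alpha<2$, we can choose $K_2\ge1$ with $C_0K_2^{1/2-1/\alpha}\le c_1/3$. On the event of Lemma S.1(a) with $D=K_2D_n$,
$$|\langle\epsilon,h\rangle_n|\le C\delta_n\|h\|_n+\tfrac13\lambda P(h).$$
Inserting this into (S.1) gives
$$\lambda P(\hat f)\le\lambda P(g)+C\delta_n\|\hat f-g\|_n+\tfrac13\lambda\{P(\hat f)+P(g)\}.$$
Dividing by $\lambda$ and using Step 1, we obtain

$$P(\hat f)\le2P(g)+Cu_n^{-1}\|\hat f-g\|_n\quad\text{for all }g\in\mathcal F. \tag{S.3}$$

*Step 3: iteration over sample sizes.* Define the deterministic quantity
$$R_n=\inf\{P(g):\|g-f^*\|\le L\delta_n\}.$$
It is finite for large $n$, because $\hat f$ meets the constraint with positive probability. Write $\delta_n/u_n=n^\gamma$, where $\gamma=(1-\theta)/(2\theta+\alpha)>0$. Fix an integer $K$ with $K^\gamma>2$, and let $n$ be a large power of $K$.

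Choose a nonrandom $g$ with $\|g-f^*\|\le L\delta_{n/K}$ and $P(g)\le R_{n/K}+1$. By Markov's inequality, $\|g-f^*\|_n\le C\delta_n$ with probability at least $1-c_0/4$.

All the events used so far hold together with probability at least $c_0/2-o(1)$, so their intersection is not empty. At any point of it, $R_n\le P(\hat f)$, and (S.3) gives
$$R_n\le2R_{n/K}+Cn^\gamma.$$
Because $K^\gamma>2$, iteration yields $R_n\le Cn^\gamma$ along the powers of $K$.

It follows that $\inf_g\{\|f^*-g\|+uP(g)\}\le Cu^\theta$ along a geometric sequence of values $u=u_n$ that tends to zero. The left side is nondecreasing in $u$ and is at most $\|f^*\|$. The bound therefore extends to every $u>0$, so $f^*\in\mathcal A_\theta$. ∎

### S.3. The two examples

**Total variation.** Condition (C1) is classical (Birman and Solomyak (1967); van de Geer (2000)). For (C2), take $\phi_j(x)=\sqrt D\,\varphi(Dx-j+1)$, where $\varphi$ is smooth, supported in $(0,1)$ and of unit norm.

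For (2.3), divide $[0,1]$ into $J=\lfloor n/\log^2n\rfloor$ equal cells. By the matrix Chernoff bound, with probability tending to one, $\|p\|/2\le\|p\|_n\le2\|p\|$ for all piecewise polynomials $p$ of degree less than $k$ on these cells.

Let $p$ be the piecewise Taylor approximation of $f$. On cell $j$, we have $|f-p|\le J^{1-k}V_j$, where $\sum_jV_j\le P_k(f)$. Both norms of $f-p$ are therefore at most $2J^{1/2-k}P_k(f)$. Hence
$$\|f\|\le2\|f\|_n+CJ^{1/2-k}P_k(f),$$
which gives (2.3) for $r>1/(2k)$.

**The penalty (2.1).** Here $B$ is the closed absolutely convex hull of the functions $j^{1/2-1/\alpha}\chi_j$, $j\ge1$. In any empirical norm, these functions have covering number $O(\delta^{-V})$, with $V=2\alpha/(2-\alpha)$. Their hull then has entropy $O(\delta^{-2V/(V+2)})=O(\delta^{-\alpha})$ (Ball and Pajor (1990)). This is (C1). For (C2), take $\phi_j=\chi_j$.

For (2.3), let $s=\lfloor n/\log^5n\rfloor$ and $N=\lceil n^{2/(2-\alpha)}\rceil$. With probability tending to one, $\|p\|/2\le\|p\|_n\le2\|p\|$ for every combination $p$ of at most $2s$ of the first $N$ Walsh functions (Foucart and Rauhut (2013), Theorem 12.31).

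Given $f=\sum_jc_j\chi_j$, sort the terms with $s\le j<N$ into groups of size $s$, in decreasing order of $|c_j|$. Let $p$ consist of the first group and the terms with $j<s$.

The norm of each later group is at most $s^{-1/2}$ times the sum of $|c_j|$ over the preceding group. These norms therefore add up to at most $s^{-1/\alpha}P(f)$. The terms with $j\ge N$ have a sum that is uniformly bounded by $n^{-1/\alpha}P(f)$. Hence $\|f\|\le2\|f\|_n+Cs^{-1/\alpha}P(f)$, which gives (2.3) for every $r>0$.

### S.4. Proof of Corollary 1

The right side of (3.1) corresponds to $\theta_0=\alpha(2l+1)/(2-\alpha)<1$. Suppose a larger rate is attained at every $f^*\in\mathcal F_{l+1}$. By Theorem 1(b), there is a $\theta\in(\theta_0,1)$ such that $|\cdot|_\theta$ is finite on the Banach space $W^{l+1,1}[0,1]\subset\mathcal F_{l+1}$. This seminorm is a supremum of continuous seminorms, so it is bounded on that space by the uniform boundedness principle.

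The $D$ orthonormal bumps $\phi_j$ of Section S.3 have $W^{l+1,1}$ norm $O(D^{l+1/2})$. Taking $u=cD^{-(l+1/2)/\theta}$ with a small $c$ gives
$$\inf_g\{\|\phi_j-g\|+uP(g)\}\le1/4\quad\text{for all }j.$$

The entropy bound (C1) also holds in $L_2(Q)$, with a larger constant. This follows by applying the law of large numbers to finite separated subsets of $B$.

The radius of a symmetric set is at most a constant times its Gaussian width. For large $D$, Lemma 1 therefore gives a subspace $E\supset\mathcal N$ of dimension at most $D/2$ with
$$\operatorname{dist}(g,E)\le CD^{1/2-1/\alpha}(\log D)\,P(g)\quad\text{for all }g\in\mathcal F.$$
Since $\theta>\theta_0$, the right side is at most $uP(g)$ for large $D$. Thus every $\phi_j$ is within $1/4$ of $E$. But orthonormality gives $\sum_j\operatorname{dist}(\phi_j,E)^2\ge D/2$, a contradiction.

For attainment, recall that $f^*\in\mathcal F_{l+1}$ is a polynomial of degree at most $l$ plus a mixture, with finite total mass, of truncated powers $(x-a)_+^l$. Convolve each truncated power with a smooth, compactly supported kernel of bandwidth $h$ that reproduces polynomials of degree $l$. This changes it only on an interval of length $O(h)$, and by $O(h^l)$.

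The result has error $O(h^{l+1/2})$ and penalty $P_k=O(h^{l+1-k})$. Setting $u=h^{k-1/2}$ shows that $f^*\in\mathcal A_{\theta_0}$, and Theorem 1(a) applies. This recovers the rate of Bannick and Simon (2023). ∎

### S.5. Proofs of Theorem 2 and Proposition 1

**Preliminaries.** The projection in Lemma 1 is feasible in the definition of $S$, so $w(SB)\le Cm^{1/2-1/\alpha}\log m$. At most $2m$ eigenvalues of $S$ lie below $1/2$. Hence $\dim\ker M\le2m+\dim\mathcal N$.

Also $\|Mh\|_n\le2\|Sh\|_n$ for every $h$. The Sudakov–Fernique inequality gives $w(MB)\le2w(SB)$, and so $\lambda\le C\lambda_n$.

Let $\Lambda=\sup_{h\in B}\langle v,Mh\rangle_n$. The matrix $M$ depends only on the design. By Talagrand's comparison inequality for sub-Gaussian processes (Vershynin (2018), Corollary 8.6.3),
$$\mathrm E[\Lambda\mid x]\le Cn^{-1/2}w(MB)=C\lambda(\log n)^{-1/2}.$$
Since $M$ annihilates $\mathcal N$, with probability tending to one,

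$$|\langle Mv,h\rangle_n|\le\lambda P(h)\quad\text{for all }h\in\mathcal F. \tag{S.4}$$

Set $u=\lambda_n^{1/(1+\theta_1)}$. Let $f_u$ and $g_u$ be the representatives of $f^*$ and $g^*$ from (2.2). Then
$$\|f^*-f_u\|_n=O_p(u^{\theta_1}),\qquad\lambda P(f_u)\le Cu^{2\theta_1},$$
$$\|g^*-g_u\|_n=O_p(u^{\theta_2}),\qquad\lambda P(g_u)\le Cu^{\theta_1+\theta_2}.$$

Write $z=Mv+e$, where $e=M(f^*-\tilde f)$. By (1.3),

$$\hat\beta-\beta=\frac{\langle z,\epsilon\rangle_n+\langle z,g^*\rangle_n}{\langle z,t\rangle_n}. \tag{S.5}$$

**Step 1: the size of $e$.** The optimality condition for (4.1) gives
$$\langle z,f_u-\tilde f\rangle_n\le\lambda\{P(f_u)-P(\tilde f)\}.$$
The left side equals $\|e\|_n^2+\langle e,f_u-f^*\rangle_n+\langle Mv,f_u-\tilde f\rangle_n$. On the event (S.4), therefore,
$$\|e\|_n^2\le\|e\|_n\|f^*-f_u\|_n+2\lambda P(f_u).$$
Thus $\|e\|_n=O_p(u^{\theta_1})$.

**Step 2: the bias.** Decompose
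$$\langle z,g^*\rangle_n=\langle z,g_u\rangle_n+\langle e,g^*-g_u\rangle_n+\langle v,M(g^*-g_u)\rangle_n.$$
As in (S.2), the first term is at most $\lambda P(g_u)$ in absolute value. The second is $O_p(u^{\theta_1+\theta_2})$ by the Cauchy–Schwarz inequality. Given the design, the third has mean zero and variance at most $C\|g^*-g_u\|_n^2/n$. Hence
$$\langle z,g^*\rangle_n=O_p(u^{\theta_1+\theta_2})+o_p(n^{-1/2}).$$

**Step 3: the remaining terms.** We have $\mathrm E\|(I-M)v\|_n^2\le Cm/n\to0$. With Step 1, this gives $\|z-v\|_n=o_p(1)$.

Given all $(x_i,t_i)$, the variable $\langle z-v,\epsilon\rangle_n$ has mean zero and variance at most $A\|z-v\|_n^2/n$. It is therefore $o_p(n^{-1/2})$. Finally,
$$\langle z,t\rangle_n=\langle v,t\rangle_n+o_p(1)=\mathrm Ev_1^2+o_p(1).$$

Substituting into (S.5) proves (4.2), and each bound has the stated uniformity. Under (4.3), $u^{\theta_1+\theta_2}=o(n^{-1/2})$, and the central limit theorem completes the proof. ∎

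**Proof of Proposition 1.** Now $M=I$ and $\lambda=\lambda_n$. By Lemma S.1(a) with $D=n/\log n$, inequality (S.4) holds with an extra term $C_0(\log n)^{-1/2}\|h\|_n$. The calculation in Step 1 then gives $\|e\|_n=o_p(1)$, which is all that Step 3 needs. It remains to replace Step 2.

Condition on the design. For $a\in\mathbb R^n$, define
$$\Psi(a)=\inf_f\big\{\tfrac12\|a-f\|_n^2+\lambda P(f)\big\},\qquad\Phi(a)=\mathrm E\Psi(a+v)-\mathrm E\Psi(v).$$
Both functions are convex and have 1-Lipschitz gradients with respect to $\langle\cdot,\cdot\rangle_n$. Moreover, $z=\nabla\Psi(f^*+v)$, and its conditional mean is $\bar z=\nabla\Phi(f^*)$.

Since $v$ is symmetric, $\Phi$ is even. Hence $0\le\Phi(a)\le\|a\|_n^2/2$, and a gradient step from $a$ shows that $\|\nabla\Phi(a)\|_n^2\le2\Phi(a)$. Also $\Psi(a+f_u)\le\Psi(a)+\lambda P(f_u)$. It follows that
$$\|\bar z\|_n^2\le2\Phi(f^*)\le\|f^*-f_u\|_n^2+2\lambda P(f_u)=O_p(u^{2\theta_1}).$$

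By the Gaussian Poincaré inequality, $\langle z-\bar z,g^*-g_u\rangle_n$ has conditional variance at most $C\|g^*-g_u\|_n^2/n$. Step 2 now applies with $\bar z$ in place of $e$ and $z-\bar z$ in place of $Mv$. ∎

### S.6. Proof of Theorem 3

Given $x$, the density of $(t,y)$ relative to the uniform distribution on $\{-1,1\}^2$ is

$$\{1+tf^*(x)\}\{1+y(\beta t+g^*(x))\}. \tag{S.6}$$

We construct two priors that give $\mathcal M$ probability tending to one. Under the first $\beta=0$, and under the second $\beta=-\Delta$, where $\Delta\ge2n^{-1/2+\eta}$. By Le Cam's testing argument, it suffices to show that the total-variation distance between the two mixtures tends to zero.

We also use the inequality

$$|f|_\theta\le\|f\|^{1-\theta}P(f)^\theta\quad\text{for }f\in\mathcal F, \tag{S.7}$$

which follows by taking $g=0$ or $g=f$ in the definition of $|f|_\theta$.

**Part (a).** Let $\zeta=k(\theta_1+\theta_2)/(1+\theta_1)$, so that $\zeta<1/2$. Choose $\kappa$ with $2/(1+2\zeta)<\kappa<1/(2\zeta)$, and note that $\kappa>1$. For a small constant $a>0$, set
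$$J=\lceil n^\kappa\rceil,\qquad u=J^{-k/(1+\theta_1)},\qquad\pi=u^{2\theta_1},$$
$$b=au^{\theta_2-\theta_1}\le a,\qquad\Delta=ab\pi=a^2J^{-\zeta}.$$
Since $\kappa\zeta<1/2$, the separation $\Delta$ is as large as required.

Let $\varphi$ be smooth and supported in $[-1,1]$, with $\sum_{j\in\mathbb Z}\varphi^2(x-j)=1$. Define
$$\psi(x)=\sum_{j=0}^J\omega_j\varphi(Jx-j),$$
where the $\omega_j$ are independent, equal $\pm1$ with probability $\pi/2$ each, and are zero otherwise. On $[0,1]$, we have $|\psi|\le\sqrt2$, $\mathrm E\psi(x)=0$ and $\mathrm E\psi(x)^2=\pi$.

Under both priors, $f^*=a\psi$. Under the first $g^*=0$, and under the second $g^*=b\psi$.

*Membership in $\mathcal M$.* Because $\pi\ge J^{-\zeta}$, we have $J\pi\to\infty$. So, with probability tending to one, at most $3J\pi$ coefficients are nonzero. In that case,
$$\|\psi\|\le Cu^{\theta_1},\qquad P_k(\psi)\le C\pi J^k=Cu^{\theta_1-1}.$$
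By (S.7), $|a\psi|_{\theta_1}$ and $|b\psi|_{\theta_2}$ are at most $Ca$. Both distributions lie in $\mathcal M$ if $a$ is small.

*Distance between the mixtures.* Condition on the design. Sort the points, and split them into clusters at every gap longer than $2/J$. Different clusters involve different $\omega_j$, so both mixtures factor over clusters. For a cluster of $q$ points, write $\psi_i=\psi(x_i)$. The two densities are
$$p_0=\mathrm E\prod_i(1+at_i\psi_i),\qquad p_1=\mathrm E\prod_i(1+at_i\psi_i)(1-\Delta t_iy_i+by_i\psi_i).$$
For $q=1$, both equal one, because $\Delta=ab\pi$.

For $q\ge2$, expand $p_1-p_0$ into at most $6^q$ products, whose factors are bounded by one. There are three kinds of product.

- A product that contains $\Delta$ is at most $\Delta$ in absolute value.
- A product whose only nontrivial factor is $by_i\psi_i$ has mean zero.
- Every other product contains $b\psi_i$ and a further factor $a\psi_j$ or $b\psi_j$. Its mean is at most $ab\,\mathrm E|\psi_i\psi_j|\le\Delta$ in absolute value.

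Thus $|p_1-p_0|\le6^q\Delta$, while $p_0\ge2^{-q}$. The chi-squared divergence for the cluster is at most $72^q\Delta^2$, and hence so is its Kullback–Leibler divergence.

The expected number of clusters of size $q$ is at most $n^q(2/J)^{q-1}$. Since $n/J\to0$, the Kullback–Leibler divergence between the mixtures is at most
$$\Delta^2\sum_{q\ge2}72^qn^q(2/J)^{q-1}=O(n^2J^{-1-2\zeta})\to0.$$

**Part (b).** Write $\theta=\theta_1=\theta_2$. For a small $\eta\in(0,1/12)$, set
$$s=\lceil n^{1/2+2\eta}\rceil,\qquad N=\lceil s\log n\rceil,\qquad\Delta=s/n.$$
Divide $\{1,\dots,sN\}$ into $s$ blocks of size $N$. Independently, draw one index $j_i$ uniformly from each block, and draw uniform signs $\omega_i$. Let
$$\psi=n^{-1/2}\sum_{i=1}^s\omega_i\chi_{j_i},$$
so that $\|\psi\|^2=\Delta$.

The function $\psi$ is constant on each of at most $2sN$ fixed intervals. By Hoeffding's inequality, the event $\mathcal G=\{\sup|\psi|\le\sqrt\Delta\log n\}$ has probability tending to one.

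The first prior sets $f^*=g^*=0$. The second sets $f^*=g^*=\psi$, conditioned on $\mathcal G$.

*Membership in $\mathcal M$.* We have $P(\psi)\le sn^{-1/2}(sN)^{1/\alpha-1/2}$. Up to logarithmic factors, (S.7) then gives
$$|\psi|_\theta\le n^{-1/4+\theta(1/\alpha-1/4)+C\eta}.$$
Since $\theta<\alpha/(4-\alpha)$, this tends to zero for small $\eta$.

*Distance between the mixtures.* Under the second prior, the density (S.6) is
$$1+t\psi+(1-\Delta)y\psi+ty(\psi^2-\Delta).$$
Let $\psi'$ be an independent copy of $\psi$, with corresponding event $\mathcal G'$. With inner products in $L_2(Q)$, define
$$U=n\{1+(1-\Delta)^2\}\langle\psi,\psi'\rangle,\qquad Z=n\langle\psi^2-\Delta,\psi'^2-\Delta\rangle.$$
The second moment of the likelihood ratio under the first prior is
$$\mathrm E\big[\{1+(U+Z)/n\}^n\mid\mathcal G,\mathcal G'\big]\le\Pr(\mathcal G)^{-2}\,(\mathrm Ee^{2U})^{1/2}\,(\mathrm Ee^{2Z}1_{\mathcal G'})^{1/2}.$$

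The two indices in a block agree with probability $1/N$. Hence $\mathrm Ee^{2U}\le(1+\cosh(4)/N)^s\to1$.

Given $\psi'$ and the indices $j_i$, the variable
$$Z=\sum_{i\ne i'}\omega_i\omega_{i'}\langle\chi_{j_i}\chi_{j_{i'}},\psi'^2-\Delta\rangle$$
is a Rademacher chaos of order two. For fixed $i$, the products $\chi_{j_i}\chi_{j_{i'}}$ are orthonormal. On $\mathcal G'$, Bessel's inequality bounds the conditional variance of $Z$ by
$$2s\|\psi'^2-\Delta\|^2\le2s\Delta^2\log^4n\to0.$$
By Bonami's inequality, the conditional $L_q$ norm of $Z$ is at most $q-1$ times its conditional $L_2$ norm, for $q\ge2$. Expanding the exponential gives $\mathrm Ee^{2Z}1_{\mathcal G'}\le1+o(1)$.

The second moment of the likelihood ratio therefore tends to one, and the total-variation distance tends to zero. ∎

## References

Armstrong, T. B., Kolesár, M. and Kwon, S. (2020). Bias-aware inference in regularized regression models. *arXiv:2012.14823*.

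Autin, F., Le Pennec, E., Loubes, J.-M. and Rivoirard, V. (2010). Maxisets for model selection. *Constructive Approximation* **31**, 195–229.

Balakrishnan, S., Kennedy, E. H. and Wasserman, L. (2023). The fundamental limits of structure-agnostic functional estimation. *arXiv:2305.04116*.

Ball, K. and Pajor, A. (1990). The entropy of convex bodies with "few" extreme points. In *Geometry of Banach Spaces*, 25–32. Cambridge University Press.

Bannick, M. S. and Simon, N. (2023). Improved convergence rates of nonparametric penalized regression under misspecified total variation. *arXiv:2308.01470*.

Bellec, P. C. (2018). The noise barrier and the large signal bias of the Lasso and other convex estimators. *arXiv:1804.01230*.

Birman, M. S. and Solomyak, M. Z. (1967). Piecewise-polynomial approximations of functions of the classes $W_p^\alpha$. *Matematicheskii Sbornik* **115**, 331–355.

Cai, T. T. and Guo, Z. (2017). Confidence intervals for high-dimensional linear regression: Minimax rates and adaptivity. *The Annals of Statistics* **45**, 615–646.

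Cai, T. T. and Low, M. G. (2005). Nonquadratic estimators of a quadratic functional. *The Annals of Statistics* **33**, 2930–2956.

Chernozhukov, V., Chetverikov, D., Demirer, M., Duflo, E., Hansen, C., Newey, W. and Robins, J. (2018). Double/debiased machine learning for treatment and structural parameters. *The Econometrics Journal* **21**, C1–C68.

Donald, S. G. and Newey, W. K. (1994). Series estimation of semilinear models. *Journal of Multivariate Analysis* **50**, 30–40.

Foucart, S. and Rauhut, H. (2013). *A Mathematical Introduction to Compressive Sensing*. Birkhäuser.

Hirshberg, D. A. and Wager, S. (2021). Augmented minimax linear estimation. *The Annals of Statistics* **49**, 3206–3227.

Jin, J., Mackey, L. and Syrgkanis, V. (2025). It's hard to be normal: The impact of noise on structure-agnostic estimation. *arXiv:2507.02275*.

Kerkyacharian, G. and Picard, D. (2002). Minimax or maxisets? *Bernoulli* **8**, 219–253.

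Li, W. V. and Linde, W. (1999). Approximation, metric entropy and small ball estimates for Gaussian measures. *The Annals of Probability* **27**, 1556–1578.

Miller, P. (2021). Variational regularization theory based on image space approximation rates. *Inverse Problems* **37**, 065003.

Miller, P. and Hohage, T. (2021). Maximal spaces for approximation rates in $\ell^1$-regularization. *Numerische Mathematik* **149**, 341–374.

Miller, P. and Hohage, T. (2022). Convergence rates for oversmoothing Banach space regularization. *arXiv:2203.02339*.

Newey, W. K. and Robins, J. M. (2018). Cross-fitting and fast remainder rates for semiparametric estimation. *arXiv:1801.09138*.

Pisier, G. (1989). *The Volume of Convex Bodies and Banach Space Geometry*. Cambridge University Press.

Robins, J., Tchetgen Tchetgen, E., Li, L. and van der Vaart, A. (2009). Semiparametric minimax rates. *Electronic Journal of Statistics* **3**, 1305–1321.

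Robinson, P. M. (1988). Root-$N$-consistent semiparametric regression. *Econometrica* **56**, 931–954.

Simon, N. and Shojaie, A. (2021). Convergence rates of nonparametric penalized regression under misspecified smoothness. *Statistica Sinica* **31**, 473–489.

Tropp, J. A. (2012). User-friendly tail bounds for sums of random matrices. *Foundations of Computational Mathematics* **12**, 389–434.

van de Geer, S. (2000). *Empirical Processes in M-Estimation*. Cambridge University Press.

Vershynin, R. (2018). *High-Dimensional Probability*. Cambridge University Press.

Yang, Y. and Zhou, D.-X. (2024). Nonparametric regression using over-parameterized shallow ReLU neural networks. *Journal of Machine Learning Research* **25**.

Zhang, C.-H. and Zhang, S. S. (2014). Confidence intervals for low dimensional parameters in high dimensional linear models. *Journal of the Royal Statistical Society, Series B* **76**, 217–242.
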